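# The Best Coefficients for Relative Error Approximation of a Bounded Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation schemes for the mean $\mu$ of a $[0,1]$ random variable with unknown variance $\sigma^2$ use about $\big(A\sigma^2/(\epsilon\mu)^2+B/(\epsilon\mu)\big)\ln(1/\delta)$ samples in expectation to achieve relative error $\epsilon$ with probability $1-\delta$. We determine exactly which pairs $(A,B)$ are possible, uniformly over distributions, as $\epsilon,\delta\to0$. The least $A$ is $2$, and the least $B$ that can accompany it is $0.540\ldots$. In the same limit, the best constant in the bound of Dagum, Karp, Luby and Ross is $2.236\ldots$, which exceeds the Central Limit Theorem value $2$. The lower bounds come from three-point distributions. They are matched by one scheme that is valid for all $\epsilon$ and $\delta$. We also find the possible pairs for schemes that return the sample mean, and for schemes that, like that of Jones, bound the variance on separate draws. The latter never reach $A=2$.

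## 1. Introduction

Many Monte Carlo algorithms spend most of their time estimating the mean of a $[0,1]$ random variable to a specified relative error. Dagum, Karp, Luby and Ross [2] found the number of samples needed up to a constant factor. Jones [10] lowered the constants with a scheme that bounds the mean, bounds the variance, and then applies Catoni's M-estimator [1] to fresh draws. The cost of this scheme has two terms, and its parameters shift work from one to the other.

We ask how small the two coefficients can be at the same time, and answer this exactly in the limit of small $\epsilon$ and $\delta$. The answer also measures the two design choices in [10]. Leaving the sample mean is necessary to reach the best coefficients, while bounding the variance on separate draws prevents reaching them.

Section 2 states the problem and the results, and Section 3 describes earlier work. Section 4 develops an estimator, which Section 5 turns into an approximation scheme. Section 6 constructs the examples that give the matching lower bound. Section 7 treats the two restricted kinds of scheme, and Section 8 compares our guarantee with the sample counts reported in [10].

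## 2. Problem: The Coefficients of an Approximation Scheme

Let $Z_1,Z_2,\ldots$ be iid copies of a $[0,1]$ random variable $Z$ with mean $\mu>0$ and variance $\sigma^2$. A *scheme* takes $\epsilon,\delta\in(0,1)$, draws samples until an almost surely finite stopping time $T$, and returns $\hat\mu$. It may use independent randomness, and for every such $Z$ it must satisfy
$$\mathbb P(|\hat\mu-\mu|>\epsilon\mu)\le\delta .$$
Throughout, write
$$\eta=\epsilon\mu,\qquad v=\sigma^2/\eta,\qquad \ell=\ln(1/\delta).$$

Call a continuous function $f:[0,\infty)\to(0,\infty)$ *attainable* if some scheme satisfies
$$\mathbb E[T]\le(1+o(1))\,f(v)\,\ell/\eta$$
as $(\epsilon,\delta)\to(0,0)$, uniformly in $Z$. The bound of [2] has the form $f(v)=C\max\{1,v\}$. The bound of [10] has the form $f(v)=Av+B$.

We consider two restricted kinds of scheme. A *sample mean scheme* returns the average of its $T$ draws. A *three-step scheme* first runs an arbitrary sequential pilot, which stands for steps 1 and 2 of [10]. The pilot returns $\Gamma\ge0$ such that $\mathbb P(\Gamma<\sigma^2/\mu^2)\le\delta$ for every $Z$. The scheme then makes at least $2\Gamma\epsilon^{-2}\ell$ further draws. The algorithm of [10] has this form, and keeps it when its first two steps are replaced by any other valid bounds.

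For $a>1$ and $b>0$, let
$$h_0(a,b)=\frac1{2a}+\frac1{2b},\qquad h_1(a,b)=a\ln\frac a{a-1}-b\ln\frac{b+1}b,\qquad M=\max\{h_0,h_1\},$$
and define
$$\Phi(v)=\inf\left\{\frac{a+b}{2-vM(a,b)}\;:\;a>1,\ b>0,\ vM(a,b)<2\right\}.\tag{1}$$
Also let $\Theta(v)=1/\big(1-v\ln(1+1/v)\big)$, with $\Theta(0)=1$.

**Theorem 1.** *Let $f$ be positive and continuous, and let $A,B>0$.*

*(a) $f$ is attainable if and only if $f\ge\Phi$.*

*(b) $f$ is attainable by a sample mean scheme if and only if $f\ge\Theta$.*

*(c) $Av+B$ is attainable by a three-step scheme if and only if*
$$B>\sqrt8\qquad\text{and}\qquad A\ge\frac{B^2}4\ln\frac{B^2}{B^2-8}.$$

**Corollary 1.** *If $Av+B$ is attainable, then $A\ge2$. The least attainable constants are as follows.*

| | least $C$ in $C\max\{1,v\}$ | least $B$ in $2v+B$ |
|---|---|---|
| all schemes | $\Phi(1)\in(2.236,\,2.237)$ | $\sup_v(\Phi(v)-2v)\in(0.540,\,0.541)$ |
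| sample mean schemes | $1/(1-\ln2)\approx3.259$ | $4/3$ |

*No three-step scheme attains $2v+B$ for any $B$.*

Appendix A derives the corollary from the theorem.

## 3. Existing Algorithms and Bounds

Dagum et al. [2] attain $C\max\{1,v\}$ for some $C$, and prove that this order is necessary. Jones [10] gives the lower bound $8(e-2)(\max\{1,v\}+2)$ for their particular algorithm, and reports coefficients of roughly $(A,B)=(4,8)$ for the three-step scheme. That line of work continues in [9]. When a bound on $\sigma^2/\mu^2$ is supplied in advance, Huber [8] obtains the leading constant $2$. Empirical Bernstein stopping [14] reuses all of its draws, but its guarantee has an additional iterated logarithm.

The constant $2$ by itself is not new. For a fixed $Z$ with $\sigma>0$, betting confidence intervals reach it as the sample size grows [16], and some reach the exact Gaussian quantile [12]. That limit corresponds to $v\to\infty$ and does not determine $B$. As a point of reference, Bernstein's inequality with $\mu$ and $\sigma^2$ known calls for $(2v+2/3)\ln(2/\delta)/\eta$ samples.

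The closest earlier results concern a single distribution as $\delta\to0$. Deep, Bassamboo and Juneja [3] characterize the limiting width of stable confidence intervals for a bounded mean. Their answer is in terms of the minimal Kullback–Leibler divergence studied by Honda and Takemura [6]. Analogous results for stopping times in exponential families appear in [4, 15]. Ming et al. [13] find the limiting width of the corresponding interval in the two extreme cases, fixed $\sigma>0$ and $\sigma=0$.

These characterizations leave an optimization problem for each distribution. We find the worst case at every $v$, and match it with a bound that is uniform in $\epsilon$ and $Z$. Our proofs borrow confidence limits based on a constant bet [16], a tail inequality from [13], the reverse submartingale method of [11], and Hoeffding's idea of testing against alternatives on both sides [5].

## 4. An Estimator Based on Geometric Means

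We begin with the properties of $M$ and $\Phi$. For $a,b>0$ and $-b<x<a$, let
$$h(a,b,x)=\int_0^1t\left(\frac1{a-tx}+\frac1{b+tx}\right)dt .$$
This function is jointly convex in $(a,b,x)$. It equals $h_0$ at $x=0$ and $h_1$ at $x=1$.

**Lemma 1.**

*(i) $M(a,b)=\max_{0\le x\le1}h(a,b,x)$. The function $M$ is convex, and $(a+b)M(a,b)\ge2$.*

*(ii) $M(b+1,b)=h_0(b+1,b)$. The infimum in (1) is unchanged if we require $0\le a-b\le1$.*

*(iii) $\Phi$ is continuous and nondecreasing, $\Phi(v)/v$ is nonincreasing, $\Phi(0)=1/2$, and*
$$2v\le\Phi(v)\le2v+\frac2{2v+3}.$$

*Proof.* Part (i) follows from convexity of $h$ and from $(a+b)h_0\ge2$.

For (ii), put $s=a+b$ and $d=a-b$. Then
$$\frac1{a-y}+\frac1{b+y}=\frac s{s^2/4-(y-d/2)^2}.$$
When $d=1$, the maximum over $y\in[0,1]$ is at $y=0$, which gives the first claim. Now hold $s$ fixed. If $d>1$, replacing $d$ by $1$ gives an $M$ no larger than the old $h_0$. If $d<0$, replacing $d$ by $0$ lowers the displayed expression at every $y\in[0,1]$. Both replacements keep $a>1$ and $b>0$.

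For (iii), monotonicity of $\Phi$ and its value at $0$ are immediate. For $\kappa\ge1$ we have $h(\kappa a,\kappa b,x)=h(a,b,x/\kappa)/\kappa$, so $\Phi(\kappa v)\le\kappa\Phi(v)$. This gives continuity for $v>0$. Continuity at $0$ follows from monotonicity, since each ratio in (1) is continuous there. By (i), each such ratio is at least $s^2/(2(s-v))\ge2v$. For $v>0$, the choice $(a,b)=(v+1,v)$ gives the upper bound. □

Given $Z_1,\ldots,Z_n$, write
$$S_n=\sum_{i=1}^nZ_i,\qquad z=S_n/n,\qquad x_i=Z_i-z,\qquad V_n=\sum_{i=1}^nx_i^2 .$$
For $L>0$, $\alpha>1$ and $\beta>0$, we use the upper and lower limits
$$m_+(\alpha)=\alpha-e^{-L/n}\prod_{i=1}^n(\alpha-Z_i)^{1/n},\qquad m_-(\beta)=e^{-L/n}\prod_{i=1}^n(\beta+Z_i)^{1/n}-\beta .$$
With $\tilde a=\alpha-z$ and $\tilde b=\beta+z$, these can be written
$$m_+=z+\tilde a(1-e^{-p}),\qquad m_-=z-\tilde b(1-e^{-q}),\tag{2}$$
where $np=L-\sum\ln(1-x_i/\tilde a)$ and $nq=L-\sum\ln(1+x_i/\tilde b)$. Since $\sum x_i=0$,
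$$n\tilde ap=\tilde aL+\sum_ix_i^2\int_0^1\frac{t\,dt}{\tilde a-tx_i},\qquad n\tilde bq=\tilde bL+\sum_ix_i^2\int_0^1\frac{t\,dt}{\tilde b+tx_i}.\tag{3}$$

An observation that increases one of these integrals decreases the other. The next lemma uses this by bounding the two limits together.

**Lemma 2.** *Let $\epsilon\in(0,1)$. Suppose that $a>1$, $b>0$, $0\le a-b\le1$, and*
$$(a+b)L+M(a,b)V_n<2\epsilon S_n .\tag{4}$$
*Put $s=a+b$, $d=(1-2z)(a-b)$, $\kappa=(s+\epsilon z)/(s-\epsilon d)$, and*
$$\alpha=z+\kappa\frac{s+d}2,\qquad\beta=\kappa\frac{s-d}2-z .$$
*Then $\alpha>1$, $\beta>0$, and $(1-\epsilon)m_+(\alpha)\le(1+\epsilon)m_-(\beta)$.*

*Proof.* Write $M=M(a,b)$ and $\tilde s=s+\epsilon z$, and let
$$a'=\frac{s+d}2=(1-z)a+zb,\qquad b'=\frac{s-d}2=(1-z)b+za .$$
Then $a'>1-z$ and $b'>z$. Also $-d\le\max\{0,2z-1\}\le z$, so $\kappa\ge1$. Hence $\alpha>1$ and $\beta>0$. We have $\tilde a=\kappa a'$, $\tilde b=\kappa b'$, and
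$$(1-\epsilon)\tilde a+(1+\epsilon)\tilde b=\kappa(s-\epsilon d)=\tilde s .\tag{5}$$

For $\zeta\in[0,1]$,
$$(a',b',\zeta-z)=(1-z)\,(a,b,\zeta)+z\,(b,a,\zeta-1).$$
Since $h(b,a,\zeta-1)=h(a,b,1-\zeta)$, joint convexity gives
$$h(a',b',x)\le M\qquad\text{for all }x\in[-z,1-z].\tag{6}$$

For $t\in[0,1]$, put $\xi=tx_i/\kappa$, which lies in $[-z,1-z]$. Then
$$\frac{1-\epsilon}{\tilde a-tx_i}+\frac{1+\epsilon}{\tilde b+tx_i}=\frac{s+\epsilon d-2\epsilon\xi}{\kappa(a'-\xi)(b'+\xi)}\le\frac{(s-\epsilon d)(s+\epsilon d+2\epsilon z)}{\tilde s\,(a'-\xi)(b'+\xi)}\le\frac{\tilde s}s\left(\frac1{a'-\xi}+\frac1{b'+\xi}\right).$$
The last step holds because the two factors in the numerator have average $\tilde s$, and $a'+b'=s$.

Let $y=\big((1-\epsilon)\tilde ap+(1+\epsilon)\tilde bq\big)/\tilde s$. Combining the last display with (3), (5), (6) and then (4) gives
$$ny\le L+\frac1s\sum_ix_i^2\,h(a',b',x_i/\kappa)\le L+\frac{MV_n}s<\frac{2\epsilon nz}s .$$
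Finally, use (5), concavity of $1-e^{-u}$, and the inequality $1-e^{-u}\le2u/(2+u)$ for $u\ge0$:
$$(1-\epsilon)\tilde a(1-e^{-p})+(1+\epsilon)\tilde b(1-e^{-q})\le\tilde s(1-e^{-y})\le\tilde s\big(1-e^{-2\epsilon z/s}\big)\le2\epsilon z .$$
By (2), this is the claimed inequality. □

## 5. An Approximation Scheme with the Best Coefficients

The scheme samples until Lemma 2 applies.

**Algorithm 1.**

Inputs: error parameters $\epsilon,\delta\in(0,1)$.

Output: an estimate $\hat\mu$ of $\mu$.

- **Step 1:** Let $L>1$ solve $170Le^{-L}=\delta$.
- **Step 2:** Draw samples until the first $n$ at which (4) holds for some $a>1$, $b>0$ with $0\le a-b\le1$. Fix such a pair, which may be taken rational.
- **Step 3:** Compute $\beta$ as in Lemma 2 and return $\hat\mu=(1+\epsilon)m_-(\beta)$.

By Lemma 1(ii), step 2 stops as soon as $S_n>0$ and $\epsilon S_n>L\,\Phi\big(V_n/(\epsilon S_n)\big)$. Note that $L>7$, and that $L=\ell+\ln\ell+O(1)$ as $\delta\to0$.

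**Theorem 2.** *For all $\epsilon,\delta\in(0,1)$ and every $[0,1]$ random variable with $\mu>0$, Algorithm 1 returns an $(\epsilon,\delta)$ approximation, and*
$$\mathbb E[T]\le\Phi(v)\,\frac{L+2\epsilon}{\epsilon\mu}.$$

We prove this for a slightly more general stopping rule, which is needed again in Section 7. Call a set of pairs $(s,M)$ *regular* if

- every pair has $s\ge1$ and $sM\ge2$, and
- for each $x\ge1$, some pair has $s\le2x+2$ and $M\le1/x$.

The stopping time of the set is the first $n$ at which $sL+MV_n<2\epsilon S_n$ for one of its pairs, with $L$ as in step 1. The pairs $(a+b,M(a,b))$ of step 2 form a regular set, by Lemma 1 and the choice $(a,b)=(x+1,x)$.

**Lemma 3.** *Let $T$ be the stopping time of a regular set.*

*(i) For each pair in the set with $vM<2$,*
$$\mathbb E[T]\le\frac s{2-vM}\cdot\frac{L+2\epsilon}\eta .$$

*(ii) With probability at least $1-4e^{-L}$,*
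$$\frac1{4300}\le\frac{T\eta}{(1+v)L}\le16 .$$

*Proof.* For (i), let $Y_i=2\epsilon Z_i-M(Z_i-\mu)^2$. Then $Y_i\le2\epsilon$ and $\mathbb E[Y_i]=\eta(2-vM)$. Since $V_n\le\sum(Z_i-\mu)^2$, the time $T$ is at most the first time $T'$ at which $\sum Y_i>sL$. Wald's identity gives
$$\eta(2-vM)\,\mathbb E[\min\{T',n\}]\le sL+2\epsilon\le s(L+2\epsilon).$$
Now let $n\to\infty$.

For (ii), suppose the $W_i$ are iid in $[0,1]$ and $\theta$ is real. Then $\mathbb E[e^{\theta W_1}]\le\exp\big((e^\theta-1)\mathbb E[W_1]\big)$. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\theta\sum_{i\le n}W_i\le n(e^\theta-1)\mathbb E[W_1]+L\qquad\text{for all }n .$$
Apply this to $Z_i$ with $\theta=3$ and with $\theta=-1$, to $(Z_i-\mu)^2$ with $\theta=1$, and to $(Z_{2i-1}-Z_{2i})^2$ with $\theta=-1$. Note that $2V_n\ge\sum_{i\le n/2}(Z_{2i-1}-Z_{2i})^2$ and $\sigma^2\le1/4$. Thus, with probability at least $1-4e^{-L}$, for all $n$,
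$$\frac{n\mu}2-L\le S_n\le6.4n\mu+\frac L3,\qquad V_n\le2n\sigma^2+L,\qquad2V_n\ge\frac{n\sigma^2}2-\frac{9L}8 .$$
Assume these bounds hold.

The pair that regularity provides for $x=1+4v$ satisfies $sL+MV_n\le(5+8v)L+n\eta/2$. Meanwhile $2\epsilon S_n\ge n\eta-2L$. So the rule has stopped once $n\eta>(14+16v)L$. As $L/\eta\ge1$, the upper bound follows.

For the lower bound, put $t=T\eta/L$, so that $\epsilon S_T\le(6.4t+1/3)L$. Since $s\ge1$, stopping requires $\epsilon S_T>L/2$, and hence $t>1/39$. Since $sM\ge2$, stopping also requires $(\epsilon S_T)^2\ge2LV_T$, by the AM–GM inequality. Hence
$$(6.4t+1/3)^2\ge tv/2-9/8 .$$
Together these give $1+v\le82t+10+2.5/t\le4300t$. □

So $T$ is confined to a range whose endpoints have a bounded ratio. We extend the following fixed-sample result across that range.

**Lemma 4** (from Theorem 3.3 in [13])**.** *Let $E_1,\ldots,E_n$ be independent, bounded and nonnegative, each with mean $1$. For $x>0$,*
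$$\mathbb P\Big(\sup_{0\le\lambda\le1}\prod_{i=1}^n(1-\lambda+\lambda E_i)\ge x\Big)\le\frac1x .$$

Appendix B recalls the proof.

**Lemma 5.** *Let $T$ be the stopping time of a regular set. With probability at least $1-\delta$, the limits at time $T$ satisfy $m_-(\beta)\le\mu\le m_+(\alpha)$ for all $\alpha>1$ and $\beta>0$.*

*Proof.* For iid $E_i$ as in Lemma 4, let
$$H_n=\sup_{0\le\lambda<1}\frac1n\sum_{i=1}^n\ln(1-\lambda+\lambda E_i).$$
If $\mu<m_-(\beta)$, then $\prod_{i\le T}\frac{\beta+Z_i}{\beta+\mu}>e^L$. Taking $\lambda=\mu/(\beta+\mu)$ shows that $TH_T>L$ for $E_i=Z_i/\mu$. In the same way, $\mu>m_+(\alpha)$ implies $TH_T>L$ for $E_i=(1-Z_i)/(1-\mu)$, where we set $E_i=1$ if $\mu=1$.

For each $\lambda$, the average in $H_n$ is a reverse martingale for the exchangeable filtration. Thus $H_n$ is a bounded nonnegative reverse submartingale.

Fix $u>0$ and let $n_0=\lceil u\rceil$. If $nH_n>L$ for some $n\in[u,ue^{1/L}]$, then $uH_n>L-1$. Apply Doob's inequality to $(uH_n-L+2)^+$ for $n\ge n_0$, and then use Lemma 4. The probability of this event is at most
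$$\mathbb E[(n_0H_{n_0}-L+2)^+]\le\int_{L-2}^\infty e^{-x}\,dx=e^{2-L}.$$

Since $\ln(16\cdot4300)<11.2$, at most $11.2L+1$ such intervals cover the range in Lemma 3(ii). As $L>7$, the total failure probability is at most
$$4e^{-L}+2(11.2L+1)e^{2-L}\le170Le^{-L}=\delta .\qquad\square$$

*Proof of Theorem 2.* On the event of Lemma 5, Lemma 2 gives
$$(1-\epsilon)\mu\le(1-\epsilon)m_+(\alpha)\le\hat\mu=(1+\epsilon)m_-(\beta)\le(1+\epsilon)\mu .$$
The bound on $\mathbb E[T]$ follows by taking the infimum in Lemma 3(i) and using Lemma 1(ii). □

## 6. Lower Bounds on Expected Number of Samples Needed

The two functions in $M=\max\{h_0,h_1\}$ correspond to two sources of variance: many small deviations, and rare deviations of size nearly $1$. Our examples combine these with weights $w$ and $r$. The weights come from the optimality conditions for (1).

For $a>1$, $b>0$ and $w,r\ge0$, define
$$K_+=\frac w{2a^2}+r\left(\frac1{a-1}-\ln\frac a{a-1}\right),\qquad K_-=\frac w{2b^2}+r\left(\ln\frac{b+1}b-\frac1{b+1}\right),$$
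$$\Delta=w\left(\frac1a+\frac1b\right)+r\left(\frac1{a-1}+\frac1{b+1}\right).$$

**Lemma 6.** *If $\Delta\ge2$, then $\Phi(w+r)\ge1/\max\{K_+,K_-\}$. For each $v>0$ there are $a,b,w,r$ with*
$$w+r=v,\qquad\Delta=2,\qquad K_+=K_-=1/\Phi(v).$$

*Proof.* Let $g=wh_0+rh_1$. Direct calculation gives
$$\nabla g(a,b)=(-K_+,-K_-),\qquad\Delta=aK_++bK_-+g(a,b).$$
By convexity, every pair $(a',b')$ satisfies
$$(w+r)M(a',b')\ge g(a',b')\ge\Delta-a'K_+-b'K_- .$$
This proves the first claim.

For the second, let $K=1/\Phi(v)$. By (1), the convex function $K(a+b)+vM(a,b)$ has infimum $2$. It tends to infinity as $a\to1$, as $b\to0$, and as $a+b\to\infty$, so it has a minimizer $(a,b)$. The subdifferential of $M$ there is the convex hull of the gradients of those $h_i$ that equal $M$. So there are $w,r\ge0$ with $w+r=v$, $g(a,b)=vM(a,b)$ and $\nabla g(a,b)=(-K,-K)$. Then $K_+=K_-=K$ and $\Delta=2$. □

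We now build the examples. Let $c=\sqrt\epsilon$ and fix $w\ge0$. For fixed $x\in\mathbb R$ and $y\ge0$, and for small $\epsilon$, let $P_{x,y}$ be the distribution with
$$\mathbb P(Z=0)=wc(1+xc),\qquad\mathbb P(Z=1)=yc^3,$$
and with its remaining mass at $c$. Under $P_{x,y}$,
$$\mu=c-wc^2+(y-wx)c^3+O(c^4),\qquad\sigma^2=(w+y)c^3+O(c^4).\tag{7}$$
In particular, $\eta\sim c^3$ and $\sigma^2/\eta\to w+y$.

Fix $r\ge0$ and let $P=P_{0,r}$. Put $I_r(y)=y-r-r\ln(y/r)$, with $I_0(y)=y$. The *rate* of $P_{x,y}$ is $wx^2/2+I_r(y)$, where we require $y>0$ if $r>0$.

**Lemma 7.** *The following hold as $(\epsilon,\delta)\to(0,0)$.*

*(i) Let $Q=P_{x,y}$ have rate less than $K$. Let $E$ be an event that is determined at a stopping time $T$ and has $Q(E)\le\delta$. Then $P\big(E,\ T\le\ell/(Kc^3)\big)\to0$.*

*(ii) Let $Q_\pm=P_{x_\pm,y_\pm}$ both have rate less than $K$, and suppose $(y_+-wx_+)-(y_--wx_-)>2$. Then every scheme has $P\big(T\le\ell/(Kc^3)\big)\to0$.*

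*Proof.* Write the Kullback–Leibler divergence of $P$ from $Q$ as the sum of $Q-P-P\ln(Q/P)$ over the three points. The points $0$, $1$ and $c$ contribute $(wx^2/2+o(1))c^3$, $I_r(y)c^3$ and $O(c^4)$ respectively. Also, $\ln(P/Q)$ has second moment $O(c^3)$ under $P$.

Let $\Lambda$ be the log likelihood ratio of the first $\lfloor\ell/(Kc^3)\rfloor$ draws. For some fixed $\gamma>0$ and all small $\epsilon$, its mean under $P$ is at most $(1-2\gamma)\ell$ and its variance is $O(\ell)$. The event in (i) depends only on these draws and the independent randomness. By a change of measure and Chebyshev's inequality, its probability is at most
$$e^{(1-\gamma)\ell}Q(E)+P\big(\Lambda>(1-\gamma)\ell\big)\le\delta^\gamma+O(1/\ell).$$

For (ii), let $\mu_\pm$ be the two means. By (7), $(1+\epsilon)\mu_-<(1-\epsilon)\mu_+$ for small $\epsilon$. So $E=\{\hat\mu\le(1+\epsilon)\mu_-\}$ has $Q_+(E)\le\delta$ and $Q_-(E^c)\le\delta$. Apply (i) to both events and add. □

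**Theorem 3.** *Fix $v\ge0$. For small $\epsilon$ there is a distribution $P$ on $\{0,\sqrt\epsilon,1\}$, with $\sigma^2/\eta\to v$ as $\epsilon\to0$, such that for every scheme and every $t<\Phi(v)$,*
$$P(T\le t\ell/\eta)\to0\qquad\text{as }(\epsilon,\delta)\to(0,0).$$

*Proof.* Let $\gamma>0$. If $v>0$, take $a,b,w,r$ from Lemma 6, and set
$$(x_+,y_+)=\left(-\frac1a,\ \frac{ra}{a-1}+\gamma\right),\qquad(x_-,y_-)=\left(\frac1b,\ \frac{rb}{b+1}\right).$$
The rate of $Q_-$ is $K_-$. The rate of $Q_+$ is at most $K_++\gamma$, because $I_r'\le1$. The difference in Lemma 7(ii) is $\Delta+\gamma=2+\gamma$.

If $v=0$, take $w=r=0$, $Q_-=P$ and $Q_+=P_{0,2+\gamma}$.

In either case Lemma 7(ii) applies with $K=1/\Phi(v)+2\gamma$. Since $\eta\sim c^3$ and $\gamma$ is arbitrary, the result follows. □

Theorem 3 shows that a continuous attainable $f$ satisfies $f\ge\Phi$. Theorem 2 gives the converse, which proves Theorem 1(a).

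## 7. Alternatives: Two Restricted Kinds of Scheme

In both lower bounds of this section we fix $v$ and use the examples above with $w=0$ and $r=v$.

### 7.1. Returning the Sample Mean

We will use the identities
$$\frac1{\Theta(v)}=I_v(v+1)=\int_0^1\frac t{v+t}\,dt .\tag{8}$$
They show that $\Theta$ is increasing and $\Theta(v)/v$ is decreasing.

*Proof of Theorem 1(b).* For the lower bound, apply Lemma 7(ii) with $Q_-=P$, $Q_+=P_{0,v+3}$ and $K=4$. With probability tending to $1$ under $P$, we have $T\ge n_0=\lceil\ell/(4c^3)\rceil$. Let $\mu$ and $\sigma^2$ refer to $P$, and fix $\gamma>0$. Doob's inequality for the reverse martingale $S_n/n$ gives
$$P\Big(\sup_{n\ge n_0}|S_n/n-\mu|>\gamma c^3\Big)\le\frac{\sigma^2}{n_0\gamma^2c^6}=O(1/\ell).$$
So $E=\{S_T/T\le\mu+\gamma c^3\}$ has $P(E)\to1$.

Under $Q=P_{0,v+1+2\gamma}$, equation (7) shows that the scheme fails on $E$ when $\epsilon$ is small. Hence $Q(E)\le\delta$. By Lemma 7(i), $P(T\le\ell/(Kc^3))\to0$ for every $K>I_v(v+1+2\gamma)$. Letting $\gamma\to0$ gives $f(v)\ge\Theta(v)$.

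For the upper bound, let $\epsilon'=\epsilon/(1+\epsilon)$, and for $a>1$ let
$$\bar M(a)=2\int_0^1\frac{t\,dt}{a-t}=2\left(a\ln\frac a{a-1}-1\right).$$
Since $1/a\le\bar M(a)\le1/(a-1)$, the pairs $(2a,\bar M(a))$ form a regular set. Run its stopping rule with $\epsilon'$ in place of $\epsilon$, and return $z=S_T/T$.

Take an $a$ that caused the rule to stop, and put $\tilde a=\tilde b=a$. By (2), (3) and $1-e^{-u}\le u$, both $m_+-z$ and $z-m_-$ are at most
$$\big(aL+\bar M(a)V_T/2\big)/T<\epsilon'z .$$
By Lemma 5, $|z-\mu|\le\epsilon'z$ with probability at least $1-\delta$. This implies $|z-\mu|\le\epsilon\mu$.

Finally, let $v'=(1+\epsilon)v$. Apply Lemma 3(i) with $a=v'+1$, or let $a\to1$ if $v=0$. This gives
$$\mathbb E[T]\le\Theta(v')\frac{L+2}{\epsilon'\mu}\le(1+\epsilon)^2\,\Theta(v)\frac{L+2}\eta .\qquad\square$$

### 7.2. Bounding the Variance on Separate Draws

Section 6 of [10] explores better ways to bound the variance, including a Markov chain with a deterministic drift. Theorem 1(c) gives the limit of all such improvements for bounds of the form $Av+B$. Its boundary curve can be written
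$$A_\theta=\frac2\theta\ln\frac1{1-\theta},\qquad B_\theta=\sqrt{8/\theta},\qquad0<\theta<1 .$$

*Proof of Theorem 1(c).* We first attain $A_\theta v+B_\theta$. Assume $\epsilon\le1/2$ and let $\ell'=\ln(6/\delta)$.

**Step 1.** Use the gamma Bernoulli procedure of [7] with $k=\lceil2\epsilon^{-2/3}\ell'\rceil$. It uses $k/\mu$ draws in expectation, and produces $R$ with $\mu R\sim\mathsf{Gamma}(k,1)$. Set
$$b_2=\min\{1,(1-\epsilon^{1/3})k/R\}.$$
The Chernoff bound gives $\mathbb P(b_2>\mu)\le\exp(-k\epsilon^{2/3}/2)\le\delta/6$. Also $\mu R/k\to1$ in mean square. So $\mathbb E[(\mu/b_2)^j]\le1+o(1)$ for $j=1,2$, uniformly in $Z$.

**Step 2.** Draw $m=\lceil\ell'/(\sqrt{2\theta}\,\epsilon b_2)\rceil$ fresh pairs, and let $N$ be the sum of their squared differences. Set
$$b_1=\frac{\ell'-N\ln(1-\theta)}{2m\theta}.$$
Each squared difference lies in $[0,1]$ and has mean $2\sigma^2$. By convexity, $\mathbb E[(1-\theta)^N\mid b_2]\le e^{-2m\theta\sigma^2}$. Markov's inequality then gives $\mathbb P(b_1<\sigma^2)\le\delta/6$. So $\Gamma=b_1/b_2^2$ is a valid pilot output.

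**Step 3.** Apply Catoni's estimator to $\lceil2(\Gamma\epsilon^{-2}+1)\ell'\rceil$ fresh draws. When $b_1\ge\sigma^2$ and $b_2\le\mu$, the result is an $(\epsilon,\delta/3)$ approximation (see [1] and Lemma 2 of [10]).

The total failure probability is less than $\delta$. Given $b_2$, the expected cost of steps 2 and 3 is at most
$$2m+\frac{\ell'^2}{m\theta(\epsilon b_2)^2}+\frac{A_\theta\sigma^2\ell'}{(\epsilon b_2)^2}+2\ell'+1\le\frac{B_\theta\ell'}{\epsilon b_2}+\frac{A_\theta\sigma^2\ell'}{(\epsilon b_2)^2}+2\ell'+3 .$$
Since $k/\mu+2\ell'+3=o(\ell/\eta)$, taking expectations shows that $A_\theta v+B_\theta$ is attained.

For the converse, suppose a three-step scheme attains $Av+B$. Fix $v>0$ and define
$$\Psi(v)=\inf_{y>v}\big(2y+1/I_v(y)\big).$$
Let $T_1$ be the length of the pilot, and put $t=T_1c^3/\ell$ and $U=\Gamma/c$. Then $Tc^3/\ell\ge t+2U$.

Fix $\gamma\in(0,1)$. Let $y_j=v+j\gamma$ for $0\le j\le J$, where $J$ is chosen so that $2(y_J-\gamma)\ge\Psi(v)$. Under $P_{0,y_j}$ we have $\sigma^2/\mu^2=(y_j+o(1))c$. For small $\epsilon$, the event $\{U<y_j-\gamma\}$ therefore has probability at most $\delta$ under $P_{0,y_j}$. By Lemma 7(i), the following hold with probability tending to $1$ under $P$:

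- $U\ge v-\gamma$;
- for each $1\le j\le J$, if $U<y_j-\gamma$ then $t>(1-\gamma)/I_v(y_j)$.

On this event, take the least $j$ with $U<y_j-\gamma$. Then $j\ge1$ and $U\ge y_j-2\gamma$, so
$$t+2U\ge(1-\gamma)\Psi(v)-4\gamma .$$
If there is no such $j$, the same bound follows from the choice of $J$. Letting $\gamma\to0$ gives $Av+B\ge\Psi(v)$.

It remains to evaluate $\Psi$. For $y>v$ we have $I_v(y)\le(y-v)^2/(2v)$, so $I_vI_v''\le(I_v')^2/2$. Thus $2y+1/I_v(y)$ is convex on $y>v$.

Given $\theta$, choose $v$ so that $y=v/(1-\theta)$ satisfies $I_v(y)=\sqrt{\theta/2}$. This is possible because $I_v(v/(1-\theta))$ is a fixed positive multiple of $v$. Since $I_v'(y)=\theta$, this $y$ is a stationary point, and hence the minimizer. Using $I_v(y)=\theta y+v\ln(1-\theta)$, we find
$$\Psi(v)=A_\theta v+\frac{2I_v(y)}\theta+\frac1{I_v(y)}=A_\theta v+B_\theta .$$

Therefore $B\le B_\theta$ forces $A\ge A_\theta$. If $B>\sqrt8$, take $\theta=8/B^2$ to get the stated bound. If $B\le\sqrt8$, let $\theta\to1$. Then $A_\theta\to\infty$, which is a contradiction. □

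For example, among three-step schemes the pair $(4,8)$ can be improved to about $(2.14,\,8)$ or to about $(4,\,3.17)$, and no further in either direction.

## 8. Numerical Comparison

Theorem 2 is not asymptotic, so it can be compared with the experiments in Tables 1–3 of [10]. Take $\epsilon=0.1$ and $\mu=0.01$. Then $L<12.25$ for $\delta=0.01$, and $L<14.74$ for $\delta=0.001$. We bound $\Phi$ using Lemma 1 and Corollary 1.

| $\delta$ | $v$ | average reported in [10] | upper bound for Algorithm 1 |
|---|---|---|---|
| $0.01$ | $10^{-4}$ | $6.80\cdot10^4$ | $6.74\cdot10^3$ |
| $0.01$ | $1$ | $9.36\cdot10^4$ | $2.79\cdot10^4$ |
| $0.01$ | $9.899$ | $5.71\cdot10^5$ | $2.48\cdot10^5$ |
| $0.001$ | $10^{-4}$ | $8.98\cdot10^4$ | $8.09\cdot10^3$ |
| $0.001$ | $1$ | $1.27\cdot10^5$ | $3.35\cdot10^4$ |
| $0.001$ | $9.899$ | $8.41\cdot10^5$ | $2.98\cdot10^5$ |

TABLE 1. The third column gives five-run averages for Jones's scheme on beta distributions. The fourth bounds $\mathbb E[T]$ for every distribution with the given $\mu$ and $v$.

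## 9. Conclusions

As $\epsilon,\delta\to0$, the function $\Phi$ is the smallest continuous bound in terms of $\sigma^2/(\epsilon\mu)$ that any scheme can guarantee for all $[0,1]$ random variables. Algorithm 1 attains it, and so attains every possible pair $(A,B)$ at once, with no parameter to tune. Sample mean schemes and three-step schemes each attain a strictly smaller set of pairs.

Our lower bounds concern the coefficient of $\ln(1/\delta)$ in this limit. We have not determined the best cost at a fixed $\epsilon$ or $\delta$, and we do not claim that the term $\ln\ln(1/\delta)$ in $L$ is necessary.

## Appendix A. The Constants in Corollary 1

The necessity of $A\ge2$ follows from $\Phi(v)\ge2v$. Both $\Phi$ and $\Theta$ are nondecreasing, and become nonincreasing when divided by $v$. So the least values of $C$ are $\Phi(1)$ and $\Theta(1)$.

Applying Jensen's inequality to (8), with density $2t$, gives $\Theta(v)\le2v+4/3$. Expanding (8) in powers of $1/v$ shows that $\Theta(v)-2v\to4/3$. The statement about three-step schemes holds because $A_\theta>2$.

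**Lower bounds on $\Phi$.** Apply the first part of Lemma 6 with the following values.

| $(a,b)$ | $(w,r)$ | $\Delta$ | $\max\{K_+,K_-\}$ |
|---|---|---|---|
| $(1.614,\,0.848)$ | $(0.4574,\,0.5426)$ | $>2.0001$ | $<0.4472$ |
| $(1.0019,\,0.09)$ | $(0.0269,\,0.003176)$ | $>2.0002$ | $<1.666$ |

The first row gives $\Phi(1)>2.236$. The second gives $\Phi(v)-2v>0.540$ at $v=0.030076$.

**Upper bounds on $\Phi$.** At $(a,b)=(1.614,\,0.848)$ we have $h_1<0.8994<h_0<0.899412$. So $\Phi(1)\le2.462/1.100588<2.237$.

For $v\ge0.35$, Lemma 1(iii) gives $\Phi(v)-2v<0.5406$. For smaller $v$, fix $(a,b)$ and an upper bound $M'$ on $M(a,b)$. The function $(a+b)/(2-vM')-2v$ is convex where $vM'<2$. It therefore suffices to check the endpoints of each interval below.

| range of $v$ | $(a,b)$ | $M'$ | both endpoint values are at most |
|---|---|---|---|
| $[0,\,0.025]$ | $(1.001,\,0.08)$ | $6.75$ | $0.5405$ |
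| $[0.025,\,0.037]$ | $(1.002,\,0.09)$ | $6.055$ | $0.5409$ |
| $[0.037,\,0.07]$ | $(1.0042,\,0.105)$ | $5.26$ | $0.5404$ |
| $[0.07,\,0.2]$ | $(1.022,\,0.16)$ | $3.615$ | $0.5367$ |
| $[0.2,\,0.35]$ | $(1.1,\,0.3)$ | $2.2$ | $0.4975$ |

Hence $\sup_v(\Phi(v)-2v)<0.541$. □

## Appendix B. Proof of Lemma 4

This argument is due to Ming et al. [13]. Let $e_k$ be the $k$th elementary symmetric polynomial, and let $G_k=e_k(E_1,\ldots,E_n)/\binom nk$. Then
$$\prod_i(1-\lambda+\lambda E_i)=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}G_k\le\max_kG_k .$$
Writing $E_{-i}$ for the variables other than $E_i$, we also have
$$G_{k+1}-G_k=\frac1{(n-k)\binom nk}\sum_i(E_i-1)\,e_k(E_{-i}).$$

Let $\tau$ be the first $k$ with $G_k\ge x$, and set $\tau=\infty$ if there is none. The indicator of $\{\tau>k\}$ is nonincreasing in each $E_i$. Conditional on $E_{-i}$, it therefore has nonpositive covariance with $E_i-1$, which has mean zero. Thus $\mathbb E[(G_{k+1}-G_k)\mathbb 1(\tau>k)]\le0$. Summing over $k<n$ gives $\mathbb E[G_{\min\{\tau,n\}}]\le1$, and Markov's inequality completes the proof. □
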